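\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\underline{1}}
\newcommand{\zero}{\underline{0}}
\newcommand{\stmt}[2]{\medskip\noindent{\bf #1.} {\em #2}\medskip}

\begin{document}

\title{Residual long-range frustration at every finite step of replica-symmetry breaking:\\
vertex cover on cubic and near-critical random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Zhou, Ma and Zhou found numerically that the one-step cavity solution of the minimal vertex-cover problem retains long-range frustration, and they expected further steps of replica-symmetry breaking to reduce it. We prove lower bounds on what further steps leave behind. On Poissonian and regular random graphs, an integer-field solution with any number of steps is long-range frustrated if and only if bugs proliferate in it. It then underestimates the ground-state energy density by at least $\kappa R^5$, where $R$ is the density of type-I unfrozen cavity vertices and $\kappa>0$ depends on the mean degree and the largest re-weighting parameter. On random cubic graphs, and on Poissonian graphs of mean degree $e<c\le 2.72$, every integer-field solution whose last step is non-trivial and has non-negative complexity is long-range frustrated. In these two ensembles the best energy bound with $k+1$ steps exceeds the best one with $k$ steps by at least $(k+2)^{-C}$, real fields being allowed. The hierarchy therefore converges only polynomially there.
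\end{abstract}

\maketitle

The zero-temperature cavity method \cite{MP} describes a finite-connectivity spin glass by a hierarchy of approximations, indexed by the number $k$ of steps of replica-symmetry breaking (RSB). For vertex cover each of them is a rigorous lower bound on the ground-state energy \cite{PT,LO}. For a class of diluted Ising models the limit of the hierarchy has recently been proved exact \cite{OAI,Pan}. Only the first few steps can be computed in practice, so it matters how much they miss.

Long-range frustration \cite{Z05} is one way to detect what is missing. An unfrozen vertex is of type I if fixing its spin sets off an unbounded chain of forced spins. Zhou, Ma and Zhou \cite{ZMZ} found such vertices, by population dynamics, inside the states of the 1RSB solution of vertex cover \cite{WZ}. They asked how their test compares with the stability analysis of Refs.~\cite{RBMM,MPR}, left its energetic effect open, and predicted that the frustration decreases as more steps are added.

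The replica-symmetric energy is exact on Poissonian graphs with $c\le e$ \cite{KS}, and the 1RSB energy is exact on regular graphs of large degree \cite{DSS}. At small degree, stability computations suggest infinitely many steps \cite{ZZZ,BKZZ}. Harangi \cite{Har} improved the 1RSB bound for regular degrees $3$ to $19$ by numerical optimization, using up to five steps on cubic graphs. The recent preprint \cite{IID} also treats strict improvement and uniqueness for finite-depth bounds on regular graphs. For MAX-NAE-SAT, Bartha, Sun and Zhang \cite{BSZ} turned bug proliferation into a strict improvement of 1RSB. For the Sherrington--Kirkpatrick model, Auffinger, Chen and Zeng \cite{ACZ} showed that every finite-step ansatz can be improved at zero temperature.

The present work addresses the three points raised in Ref.~\cite{ZMZ}, for vertex cover and any number of steps. We make no priority claim for the qualitative failure of finite RSB. What we believe to be new are the statements on long-range frustration and the polynomial lower bound on the gain from each step. The main tool is a sum rule that ties the complexity of a solution to its instability. It comes from revealing cavity fields at random, as in the area theorem of coding theory \cite{MMU}. We use it with a positive bilinear form, in the manner of reflection positivity \cite{FILS}.

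\bigskip
{\em The minimal vertex-cover}.---The graph is either Poissonian with mean degree $c$, or $c$-regular with $c\ge3$. Let $d$ be the degree of a vertex and $n$ the number of other neighbors at the end of an edge, so that $m\,\Pb(d=m)=c\,\Pb(n=m-1)$. Let $\En_{\rm gs}$ be the limiting density of a minimum vertex cover \cite{BGT}. A cavity field $h\in[0,1]$ is the cost of forcing a cavity vertex to be covered. The vertex and edge functions are
\[
V=V^{(n)}=(1-h_1-\dots-h_n)_+,\qquad B=-\min(h,h').
\]

Put $\mathcal S_k=[0,1]$, and let $\mathcal S_{l-1}$ be the compact space of probability measures on $\mathcal S_l$. A {\em trial} of depth $k$ consists of numbers $0=y_0<y_1<\dots<y_k$ and a law $\zeta\in\mathcal S_{-1}$. An input is sampled by drawing $\mu_0$ from $\zeta$, then $\mu_l$ from $\mu_{l-1}$, and setting $h=\mu_k$. The draws may also depend on the whole past, since passing to successive conditional laws restores this form. For a function $X$ of the fields of independent inputs, set
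\begin{equation}\label{nest}
X_k=X,\qquad X_{l-1}=\frac1{y_l}\log\int e^{y_lX_l}\prod_j d\mu^j_{l-1}.
\end{equation}
The grand free-energy density of the trial is
\[
g=1-\E V^{(d)}_0+\tfrac c2\,\E B_0 .
\]
Let $\En_k$ be the supremum of $g$ over depths at most $k$, and let $\En_\infty=\lim_k\En_k$.

We use the interpolation bound in the form {\em $g\le\En_{\rm gs}$ for every trial}. It is the limit $b\to\infty$ of Theorem~4 of Ref.~\cite{PT} (Poissonian graphs) and Theorem~3 of Ref.~\cite{LO} (regular graphs). One takes the weight $\exp b(\sum_i x_i-\sum_{(ij)}x_ix_j)$ on $x_i\in\{0,1\}$, cavity weights $e^{bhx}$, and Parisi parameters $y_l/b$.

The output of $n$ inputs is defined as follows: $F_k=V$, and $F_{l-1}$ is the law of $F_l$ under $e^{y_l(V_l-V_{l-1})}\prod_j\mu^j_{l-1}$. A trial is a {\em solution} if the law $\hat\zeta$ of $F_0$ equals $\zeta$. Its {\em complexity} is $y_k^2\,\partial g/\partial y_k$. It is {\em integer} if $h\in\{0,1\}$ almost surely, and we then write $\pi=\mu_{k-1}(\{1\})$.

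When a level $l\ge1$ is fixed, we put $y=y_l$ and call $\ell=(\mu_0,\dots,\mu_{l-1})$ the {\em label} of an input. The output label is $F=(F_0,\dots,F_{l-1})$. Define the functions of labels
\[
z=\exp\Big[-\sum_{r<l}(y_{r+1}-y_r)V_r\Big],\qquad
N=\exp\Big[-\sum_{r<l}(y_{r+1}-y_r)B_r\Big],
\]
which satisfy $e^{-y}\le z\le1\le N\le e^y$. For a solution and any test function $\varphi$,
\begin{equation}\label{fix}
\E\,\varphi(\ell,\mu_l)=\E\big[z\,e^{yV_l}\varphi(F,F_l)\big].
\end{equation}
Since $V^{(n+1)}=V^{(n)}+B(V^{(n)},h')$, downward induction gives
\begin{equation}\label{key}
V^{(n+1)}_r=V^{(n)}_r+B_r(F_r,\mu'_r),\qquad z^{(n+1)}=z^{(n)}N(F,\ell').
\end{equation}

Consider an integer solution. Iterating Eq.~(\ref{fix}) with $l=k$ gives consistent laws on trees of increasing height, and hence a random tree in which each vertex carries a pair $(\ell,h)$. Call a descending path {\em open} if, at each step, all the children that are not taken have $h=0$. Equivalently, flipping the last field of the path flips the first one. Let $O_j$ count the open paths of length $j$ from the root, and put
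\[
\Lambda=\lim_j(\E O_j)^{1/j},\qquad
R=\Pb(\text{the root has $h=0$ and starts an infinite open path}).
\]
The condition $\Lambda>1$ is bug proliferation, the instability of the second kind of Refs.~\cite{RBMM,MPR}. An infinite open path alternates between unfrozen vertices, which have exactly one input equal to $1$, and positively frozen ones. Thus $R$ is the density of type-I unfrozen cavity vertices. For $k=1$ it is the mean of $\tilde\pi^*$ in the maximal solution of Eq.~(4) of Ref.~\cite{ZMZ}. The order parameter used there is normalized differently, but it is positive exactly when $R$ is.

\stmt{Theorem 1}{In either ensemble, an integer solution of depth $k\ge1$ has $R>0$ if and only if $\Lambda>1$. Moreover $\En_{\rm gs}\ge\En_k\ge g+\kappa R^5$, where $\kappa>0$ depends only on the ensemble and on $y_k$.}

By {\em low connectivity} we mean the cubic ensemble, or a Poissonian ensemble with $e<c\le2.72$.

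\stmt{Theorem 2}{At low connectivity, every integer solution of depth $k\ge1$ with $\Pb(0<\pi<1)>0$ and non-negative complexity has $R>0$. Such solutions exist at arbitrarily large depths.}

\stmt{Theorem 3}{For each ensemble of low connectivity there is a constant $C$ such that $\En_{k+1}-\En_k\ge(k+2)^{-C}$ for all $k\ge0$. In particular $\En_{\rm gs}-\En_k\ge(k+2)^{-C}$. Conversely, $\En_\infty-\En_k\le C(\log k)/k$ for $k\ge2$.}

We first collect some general facts. If an operator $A$ is symmetric for a positive semi-definite form, then $\|A^jx\|$ is log-convex in $j$, by the Cauchy--Schwarz inequality. Hence, when $\|x\|>0$,
\begin{equation}\label{logc}
\|A^jx\|\ge\|x\|\,\big(\|Ax\|/\|x\|\big)^j .
\end{equation}

Next, define the effective field $\tilde h_j=-(-h)_j\in[0,1]$, a function of $\mu_j$. Taking $h'\equiv1$ in Eq.~(\ref{key}) shows that $\tilde h_j(F_j)=V_j$. Suppose that $y_r\ge\beta$ for all $r>j$. Then $e^{\beta X_j}$ is an iterated $L^p$ norm of $e^{\beta X}$, with all $p\ge1$. Apply monotonicity and the triangle inequality to $V=\max(0,1-\sum h)$ and $B=\max(-h,-h')$. This gives
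\begin{equation}\label{trunc}
0\le e^{\beta V_j}-e^{\beta(1-\sum\tilde h_j)}\le1,\qquad
0\le X_j-X(\tilde h_j)\le1/\beta\quad(X=V,B),
\end{equation}
where the sum runs over the inputs and $X(\tilde h_j)$ is $X$ evaluated at their effective fields.

\stmt{Lemma 1}{For $0\le l\le k$ there is a continuous affine injection $u_l$ of $\mathcal S_{l-1}$ into a Hilbert space such that $\iint e^{y_lB_l}dp\,dp'=1-y_l(u_l(p),u_l(p'))$ for $l\ge1$, and $\iint B_0\,dp\,dp'=-(u_0(p),u_0(p'))$. The kernel $N$ is positive semi-definite.}

{\em Proof.} Start with $u_k(p)(s)=e^{-y_ks/2}p((s,1])$ in $L^2(0,1)$. Given $u_{l+1}$, put $x=(u_{l+1}(\mu_l),u_{l+1}(\mu'_l))$, so that $e^{y_{l+1}B_l}=1-y_{l+1}x$. Both $-B_l$ and $(1-e^{y_lB_l})/y_l$ are power series $\sum_{m\ge1}c_mx^m$ with every $c_m>0$. Use the second series, or the first if $l=0$, to define $u_l(p)=\bigoplus_m\sqrt{c_m}\int u_{l+1}^{\otimes m}dp$. This map is injective by the Stone--Weierstrass theorem. Finally, $N$ is the exponential of a positive combination of the positive semi-definite kernels $-B_r$. $\square$

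This expansion is the one behind the interpolation bound. A strict kernel inequality also appears in Ref.~\cite{IID}.

\stmt{Lemma 2}{The value $\En_k$ is attained by a solution of depth at most $k$ with $\partial g/\partial y_l=0$ for every $l\ge1$.}

{\em Proof.} Take a maximizing sequence along which each $y_l$ converges in $[0,\infty]$. By Eq.~(\ref{trunc}), the levels with $y_l\to\infty$ can be removed at vanishing cost, with $h$ replaced by an effective field. The remaining parameters have a limit point, by compactness. Levels with equal limiting $y_l$ merge. This gives a maximizer with strictly increasing parameters, so the derivatives vanish. By Eq.~(\ref{key}) and Lemma~1, the derivative of $g$ in the direction $\hat\zeta-\zeta$ is $c|u_0(\hat\zeta)-u_0(\zeta)|^2$. Hence $\hat\zeta=\zeta$. $\square$

\bigskip
{\em Percolation analysis}.---We prove Theorem~1. Take $l=k$ and $w=e^{y}$. All the weights $ze^{yV}$ lie in $[1/w,w]$. Constants in this part depend only on the ensemble and on $w$. By Eq.~(\ref{fix}), $\Pb(h=0)\ge w^{-1}\Pb(n\ge1)\Pb(h=1)$, so $\Pb(h=0)$ is bounded below.

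For measures on labels, define $[\eta,\eta']=\iint N\,d\eta\,d\eta'$ and
\[
\int\varphi\,d(D\eta)=\sqrt w\sum_n n\Pb(n)\int\E\big[z\,\varphi(F);\,h_2=\dots=h_n=0\big]\,\eta(d\ell_1).
\]
By Eq.~(\ref{key}), $D$ is symmetric for this form. Suppose $\eta_0,\eta_1$ are the label measures carried by open paths whose first field is $0$ and $1$. Prolonging the paths by one step at the root replaces them by $w^{-1/2}D\eta_1$ and $w^{1/2}D\eta_0$.

Write $|\eta|$ for total mass and $\nu$ for the law of the label. For positive measures, $|\eta||\eta'|\le[\eta,\eta']\le w|\eta||\eta'|$. Thus $[D^j\eta,\nu]=[\eta,D^j\nu]$ gives $|D^j\eta|\asymp|\eta||D^j\nu|$. The choice $\eta=D^i\nu$ shows that $|D^j\nu|$ is multiplicative in $j$ up to a constant. By Fekete's lemma $\Lambda$ exists, and
\begin{equation}\label{growth}
|D^j\eta|\asymp\Lambda^j|\eta|\quad(\eta\ge0),\qquad \E O_j\asymp\Lambda^j .
\end{equation}
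Let $\Lambda>1$. Classifying pairs of open paths by the depth $i$ at which they separate gives
\[
\E O_j^2\le C\sum_{i\le j}\Lambda^i\Lambda^{2(j-i)}\le C\Lambda^{2j}/(1-\Lambda^{-1}).
\]
Hence $\Pb(O_j>0)$ stays bounded below. By K\"onig's lemma an infinite open path exists with positive probability. Its first or second vertex has $h=0$, so $R>0$.

Conversely, let $R>0$. Call a vertex {\em marked} if it starts an infinite open path. Let $\eta_h$ be the label measure on the event that the root is marked and has field $h$. The union bound gives $\eta_0\le w^{-1/2}D\eta_1$ and $\eta_1\le w^{1/2}D\eta_0$, so $|\eta_1|\asymp|\eta_0|=R$. The second inequality is not an equality, because two children can both be marked zeros. Thus $\eta=\eta_0+w^{-1/2}\eta_1$ satisfies $[\eta,D\eta]>[\eta,\eta]$. Equations~(\ref{logc}) and (\ref{growth}) now give $\Lambda>1$.

For the energetic effect, change the field of each marked input, independently with probability $\epsilon$, from $0$ to $t$ or from $1$ to $1-t$, where $t\le1/2$. Drawing the mark and the coin at the last level gives a trial of depth $k$. Let $\E_X$ denote the average with the weight $ze^{yV}$ for $X=V$, or $Ne^{yB}$ for $X=B$. Jensen's inequality at each level of Eq.~(\ref{nest}) gives
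\[
\E_X\Delta\le\E(X+\Delta)_0-\E X_0\le\E_X(e^{y\Delta}-1)/y .
\]
At a vertex with $d$ inputs, let $W$ count the ones and $M$ the marked zeros. Let $I$ indicate that $W=1$ and that this input is marked. The vertex term increases by at most
\[
t\,\E_V\big[-\epsilon M1_{W=0}+\epsilon I(1-\epsilon)^M\big]+Ct^2R .
\]
By Eqs.~(\ref{fix}) and (\ref{key}), $c$ times an edge average equals the vertex average of a sum over the inputs, each paired with the output of the others. For the ordered pairs (marked $0$, any $1$), (marked $0$, marked $0$), (marked $1$, any $1$) and (marked $1$, marked $1$), this sum is $M1_{W=0}$, $IM$, $I$ and $I1_{M\ge1}$ respectively. So $\frac c2\E B_0$ increases by at least
\[
t\,\E_V\big[-\epsilon M1_{W=0}+\epsilon I-\tfrac12\epsilon^2I(M+1_{M\ge1})\big].
\]
The two brackets agree when $M\le1$. Therefore $g$ increases by at least
\[
\tfrac12t\,\E_V\big[\epsilon^2I(M-1)_+-\epsilon^3IM(M-1)\big]-Ct^2R .
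\]
Both $\E_VI(M-1)_+$ and $\E_VIM(M-1)$ are of order $R^3$. For the upper bound, count triples of marked inputs. For the lower bound, take marked inputs $1,0,0$ and all other inputs $0$. Choosing $\epsilon$ a small constant and $t$ a small multiple of $R^2$ gives a gain $\kappa R^5$. This proves Theorem~1. $\square$

\bigskip
{\em A sum rule}.---Fix a solution, with real fields allowed, and a level $1\le l\le k$. We study what happens when this level is split in two. A {\em probe} is an element $p\in\mathcal S_{l-1}$, thought of as partial knowledge of $\mu_l$. With $u=u_l$, put
\[
Z=\int e^{yV_l}\prod_jdp_j,\qquad Z_e=1-y(u(p),u(p')),\qquad \psi(Z)=\frac{Z\log Z-Z+1}{y^2}.
\]
For signed measures $\xi_j$ on pairs $(\ell,p)$, let $\Gamma_n(\xi_1,\dots,\xi_n)$ be the image of $zZ\prod_jd\xi_j$ under the map to $(F,F_{l-1}(p_1,\dots,p_n))$. Put $\Gamma\rho=\sum_n\Pb(n)\Gamma_n(\rho,\dots,\rho)$.

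Let $\rho_0$ be the law of $(\ell,\mu_{l-1})$, in which nothing is revealed. Let $\rho_1$ be the law of $(\ell,\delta_{\mu_l})$, in which $\mu_l$ is revealed. By Eq.~(\ref{fix}) both are fixed points of $\Gamma$. Set
\[
\Phi=\rho_1-\rho_0,\qquad\rho_q=\rho_0+q\Phi,\qquad\Theta=\Gamma_2(\Phi,\Phi).
\]

Let $\mathcal M$ be the space of signed measures that annihilate every continuous $\varphi(\ell,p)$ which is affine in $p$. For $\xi\in\mathcal M$, write $\xi\succeq0$ if $\int\varphi\,d\xi\ge0$ whenever $\varphi$ is continuous and convex in $p$. Then $\Phi\succeq0$. When the other arguments are positive measures, $\xi\mapsto\Gamma_n(\xi,\dots)$ preserves $\mathcal M$ and this order. Indeed, $Z$ and $ZF_{l-1}$ are affine in each probe, and the perspective of a convex function is convex.

Define $\la\xi,\xi'\ra=\iint N\psi(Z_e)\,d\xi\,d\xi'$, with seminorm $\|\cdot\|$. This form is positive semi-definite by Lemma~1, because $\psi(1-yx)=\sum_{m\ge2}y^{m-2}x^m/[m(m-1)]$. Equation~(\ref{key}) gives $Z^{(n+1)}=Z^{(n)}Z_e$, and $\psi(ZZ_e)-Z\psi(Z_e)$ is affine in $p'$. Hence, for $\xi'\in\mathcal M$,
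\begin{equation}\label{sym}
\la\Gamma_n(\xi_1,\dots,\xi_n),\xi'\ra=\int z^{(n+1)}\psi(Z^{(n+1)})\,d\xi_1\cdots d\xi_n\,d\xi' .
\end{equation}
So each map $\xi\mapsto\Gamma_n(\xi,\dots)$ is symmetric on $\mathcal M$. The same holds for the derivative $A_q$ of $\Gamma$ at $\rho_q$. We write $L=A_1$.

A {\em refinement} is a probability measure $\rho$ with $\rho-\rho_0\in\mathcal M$. Refinements form a convex set which $\Gamma$ preserves. Each one defines a trial with one more level: given $\ell$, draw $p$ with parameter $y$, and then draw $\mu_l$ from $p$ with parameter $y'$. At $y'=y$ the value of $g$ is unchanged. Differentiating Eq.~(\ref{nest}) at that point gives
\begin{equation}\label{split}
\frac{\partial g}{\partial y'}=H(\rho)-H(\rho_1),\qquad
H(\rho)=\E_\rho\big[z^{(d)}\psi(Z^{(d)})\big]-\tfrac c2\,\E_\rho\big[N\psi(Z_e)\big].
\end{equation}
For $\rho=\rho_0$ this derivative is $\partial g/\partial y_l$. By Eq.~(\ref{sym}), the derivative of $H$ at $\rho$ in a direction $\xi\in\mathcal M$ is $c\la\Gamma\rho-\rho,\xi\ra$. It vanishes at $\rho_1$. Consequently, if a family of refinements has the form $\rho=\rho_1-\epsilon\xi+O(\epsilon^2)$ in total variation, then
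\begin{equation}\label{hess}
H(\rho)-H(\rho_1)=\tfrac c2\epsilon^2\la\xi,(L-1)\xi\ra+O(\epsilon^3).
\end{equation}

Since both ends of the segment $\rho_q$ are fixed points,
\begin{equation}\label{area}
\int_0^1A_q\Phi\,dq=\Phi,\qquad v:=L\Phi-\Phi=\int_0^1q\,\frac{dA_q}{dq}\Phi\,dq .
\end{equation}
Let $m(q)=\la A_q\Phi,\Phi\ra$. Integrating the derivative of $H$ along the segment, by parts, gives $\partial g/\partial y_l=c\int_0^1(q-\frac12)m(q)\,dq$. Also $\la\Phi,v\ra=m(1)-\int_0^1m$. Two more integrations by parts yield the sum rule
\begin{equation}\label{sum}
\la\Phi,v\ra=\frac6c\,\frac{\partial g}{\partial y_l}+\int_0^1q^2(1-q)\,m''(q)\,dq .
\end{equation}

\stmt{Lemma 3}{At low connectivity, if $\partial g/\partial y_l\ge0$, then $\xi=\Phi+L\Phi$ satisfies $\la\xi,(L-1)\xi\ra\ge\|\Theta\|^2/25$.}

{\em Proof.} We may assume $\Phi\ne0$. Operator norms are taken on the space of those $\chi\in\mathcal M$ for which $-K\Phi\preceq\chi\preceq K\Phi$ for some $K$. We use the following rule:
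\begin{equation}\label{rule}
A\text{ symmetric},\quad A'\pm A\text{ order-preserving},\quad A'\Phi\preceq\gamma\Phi
\quad\Longrightarrow\quad\|A\|\le\gamma .
\end{equation}
To prove it, let $-\eta\preceq\chi\preceq\eta$. If $\varphi$ has Hessian in $u$ bounded by $2K$, then $K|u|^2\pm\varphi$ are convex, so $|\int\varphi\,d\chi|\le K\int|u|^2d\eta$. Using this in both arguments of the form gives $\|\chi\|\le{\rm const}\cdot\int|u|^2d\eta$. Under the hypotheses of the rule, $A^j\chi$ lies between $\pm K\gamma^j\Phi$. Hence $\|A^j\chi\|=O(\gamma^j)$, and Eq.~(\ref{logc}) gives the conclusion.

Since $\xi=2\Phi+v$, we have
\begin{equation}\label{Q}
\la\xi,(L-1)\xi\ra=4\la\Phi,v\ra+3\|v\|^2+\la v,Lv\ra\ge4\la\Phi,v\ra+(3-\|L\|)\|v\|^2 .
\end{equation}
On cubic graphs $A_q=2\Gamma_2(\cdot,\rho_q)$ is affine in $q$. Then $m''=0$, $v=\Theta$ and $A_0\Phi+L\Phi=2\Phi$. So $\la\Phi,v\ra\ge0$ and $\|L\|\le2$, and the lemma follows.

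On Poissonian graphs put $J=\Gamma_1$. The re-weightings in $\Gamma_n$ and in a subsequent $J$ cancel, since $V+(1-V)=1$. Thus $J\Gamma_n$ is the unweighted operation induced by $(h_1,\dots,h_n)\mapsto\min(1,\sum h_j)$. It is the $n$-fold product for a commutative and associative product $*$. In particular $J^2=1$, so $J$ is an isometry.

Denote by $\zero$ and $\one$ the deterministic laws, labels and probes of the constant fields $0$ and $1$. The input $\zero$ is the unit of $*$, and the input $\one$ annihilates $\mathcal M$. Let $a$ and $b$ be $*$-multiplication by $c\rho_1$ and $c\rho_0$, both restricted to $\mu_0\notin\{\zero,\one\}$. Summing the Poisson series gives
\[
A_q=\lambda Je^{qa+(1-q)b},\qquad\lambda=c\,e^{-c\,\Pb(\mu_0\ne\zero)} .
\]

The output is $\one$ exactly when all inputs are $\zero$, so $\lambda=c\,\Pb(\mu_0=\one)$. It is $\zero$ whenever some input is $\one$, so $\Pb(\mu_0\ne\zero)\le e^{-\lambda}$. Therefore $\log c-ce^{-\lambda}-\log\lambda\le0$. For $e\le c\le2.72$ and $\lambda\le0.938$, the left side decreases in both variables. At $(c,\lambda)=(2.72,0.938)$ it exceeds $2\times10^{-6}$. Hence $\lambda>0.938$.

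Equation~(\ref{area}) gives $\Phi\succeq\lambda J\Phi+\frac\lambda2J(a+b)\Phi$. Applying $J$ gives $J\Phi\succeq\lambda\Phi$, and so
\[
J(a+b)\Phi\preceq\gamma\Phi,\qquad\gamma=2(1-\lambda^2)/\lambda .
\]
In particular $\lambda\le1$. The rule (\ref{rule}) now gives $\|sa+tb\|\le\gamma\max(|s|,|t|)$. The exponential series converge in total variation and obey the resulting bounds. For $0.938\le\lambda\le1$ we obtain
\[
\gamma\le0.26,\qquad\|L\|\le\lambda e^\gamma\le1.22,\qquad e^{2\gamma/3}/\lambda\le1.27 .
\]

Put $\chi=(a-b)\Phi=cJ\Theta$ and $\chi'=\lambda e^{(2a+b)/3}\chi$, so that $\|\chi\|\le1.27\|\chi'\|$. We have $v=\int_0^1qA_q\chi\,dq$. By the symmetry of $J(a-b)$, we also have $m''(q)=\la A_q\chi,\chi\ra$. With $x=q-\frac23$, the vector $A_q\chi=Je^{x(a-b)}\chi'$ differs from $J\chi'+xJ(a-b)\chi'$ by at most $0.041x^2\|\chi'\|$.

The integrals of $1,x,x^2$ against $q\,dq$ are $\frac12,0,\frac1{36}$. Against $q^2(1-q)\,dq$ they are $\frac1{12},-\frac1{180},\frac1{270}$. With Eq.~(\ref{sum}) this yields
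\[
\|v\|\ge0.498\|\chi'\|,\qquad\la\Phi,v\ra\ge-0.085\|\chi'\|\|\chi\|\ge-0.108\|\chi'\|^2 .
\]
The right side of Eq.~(\ref{Q}) is therefore at least $0.009\|\chi'\|^2\ge0.009(c/1.27)^2\|\Theta\|^2\ge\|\Theta\|^2/25$. $\square$

\medskip
Lemma~3 is useful only with a lower bound on $\|\Theta\|$. The next lemma supplies one by attaching a third input that switches off all re-weighting.

\stmt{Lemma 4}{For any probe $p'$, let $Y(p_1,p_2)=[Z^{(3)}(p_1,p_2,p')-1]/y$. Then, with an absolute constant $C$,
\[
\iint Y^2\,d\Phi\,d\Phi\le e^{C(1+y)}\,|u(p')-u(\one)|^2\,\|\Theta\| .
\]}

{\em Proof.} Let $p_t=(1-t)\one+tp'$, and put $\xi_t=t^{-2}[\delta_{(\one,p_0)}-2\delta_{(\one,p_t)}+\delta_{(\one,p_{2t})}]\in\mathcal M$. With $(\one,p_t)$ as the third input, $z^{(3)}=1$ and $Z^{(3)}=1+tyY$. By Eq.~(\ref{sym}), $\la\Theta,\xi_t\ra\to\iint Y^2d\Phi\,d\Phi$ as $t\to0$. Meanwhile $\|\xi_t\|^2$ tends to $N(\one,\one)\,\partial_t^2\partial_{t'}^2\psi(Z_e(p_t,p_{t'}))$ at $t=t'=0$. This is at most $e^{C(1+y)}|u(p')-u(\one)|^4$, because $Z_e\ge e^{-y}$ and $|u|\le1$. The Cauchy--Schwarz inequality finishes the proof. $\square$

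\bigskip
{\em Residual long-range frustration}.---We prove the first assertion of Theorem~2. Take $l=k$ and $p'=\delta_0$ in Lemma~4. The left side is $[(w-1)\E\pi(1-\pi)/y]^2>0$, so $\|\Theta\|>0$. By Lemma~3 and Eq.~(\ref{logc}), $\|L^j\xi\|$ grows exponentially for $\xi=\Phi+L\Phi$.

In the operator $L$ all side inputs are revealed. If one of them is $1$, neither $Z$ nor the output depends on the probe, and the term vanishes on $\mathcal M$. If all are $0$, the probe undergoes the one-input map. This map is an involution, and its two consecutive factors $Z$ multiply to $w$. So $L^2$ acts as $D^2$ on the label and leaves the probe unchanged. By Eq.~(\ref{growth}), $L^{2j}\xi$ has total variation $O(\Lambda^{2j})$. The form has a bounded kernel, so $\Lambda>1$. Theorem~1 then gives $R>0$. $\square$

\bigskip
{\em The gain from one more step}.---We prove Theorem~3. Constants now depend on the ensemble, but not on $k$ or on the trial.

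\medskip
{\em Step 1: $\En_1>\En_0$.} Take an optimal solution $\zeta$ of depth $0$, so that $h$ has the law of $(1-\sum h_j)_+$. It has atoms at $0$ and $1$. This is clear for Poissonian graphs. For cubic graphs, the absence of an atom at $0$ would give ${\rm Var}\,h=2\,{\rm Var}\,h$. Then $h\equiv1/3$ and $g=1/2$, which the Bernoulli law of mean $1/3$ beats. Also $\zeta(\{1\})=\zeta(\{0\})^2$.

Let $\sigma$ be the sum of the side inputs at one step of a path: a single field for cubic graphs, and a Poisson($c$) number of fields otherwise. We claim that
\begin{equation}\label{super}
\E n\cdot\E(1-\sigma)_+>1 .
\end{equation}
For cubic graphs $\E h\le(1-\E h)^2$, so $\E h<1/2$, as required. For Poissonian graphs the claim reads $c\,\E h>1$. If $h$ is integer, this follows from $\E h=e^{-c\E h}$ and $c>e$. Otherwise, $V(1-V)=V\sum h_j$ and the Poisson size-bias identity give
\[
\E h(1-h)=c\,\E\,h(h'-h)_+<c\,\E h'\cdot\E h(1-h),
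\]
where $h'$ is an independent copy. This proves Eq.~(\ref{super}).

Let $T_j$ be the composition of $j$ independent maps $s\mapsto(1-s-\sigma)_+$. Consider the symmetric operator $f\mapsto\E n\cdot\E f(1-s-\sigma)$ on $L^2(\tau,1-\tau)$, with $f$ extended by zero. By Eq.~(\ref{super}), for small $\tau$ its Rayleigh quotient at $f=1$ is some $r>1$. So, for even $j$, with probability at least $(r/\E n)^j$ some orbit stays in $(\tau,1-\tau)$ for $j$ steps. On that event the monotone map $T_j$ is isometric on an interval of length $2\tau$, and $|T_j(1)-T_j(0)|\ge2\tau$. Hence $(\E n)^j\,\E\,{\rm Var}_\zeta(T_j)$ grows exponentially along even $j$.

Now split level $0$. There are no labels, $y=0$, $z=N=Z=1$, and $\psi$ is replaced by its limit $\frac12(\int X\prod_jdp_j)^2$ for $X=V,B$. Refinements are the laws of $p$ with barycenter $\zeta$. The map $\Gamma$ preserves them and fixes $\rho_1$. Equations~(\ref{sym})--(\ref{hess}) hold with the same proofs.

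The measure $L^j\Phi$ is $(\E n)^j$ times the mean image of $\Phi$ under $T_j$. Two such images pair to $\frac12{\rm tr}(KK')\ge0$, where $K,K'$ are the covariance operators in $L^2(0,1)$ of the corresponding functions $1_{s<T_j(h)}$. Hence $s_j=\la\Phi,L^j\Phi\ra\ge0$. Since $(1,K1)={\rm Var}_\zeta(T_j)$, the numbers $s_{2j}=\|L^j\Phi\|^2$ grow exponentially along even $j$. For $\xi=\sum_{j\le m}L^j\Phi$ we have
\[
\la\xi,(L-1)\xi\ra=\sum_{j\le2m+1}s_j-2\sum_{j\le m}s_j .
\]
This is positive for some $m$, since otherwise the partial sums would grow at most linearly. The refinement $(m+1)^{-1}\sum_{j\le m}\Gamma^j\rho_{1-\epsilon}$ then improves $g$, by Eqs.~(\ref{split}) and (\ref{hess}).

\medskip
{\em Step 2: the fields fluctuate below $1/2$.} Let $k\ge1$, and take the solution of Lemma~2, so that $g=\En_k\ge\En_1$. Given constants $0<y_*<1<\beta_0$, let $i$ and $j_0$ be the last levels with $y_i\le y_*$ and $y_{j_0}\le\beta_0$. Let $s,s'$ be two copies of $\tilde h_{j_0}$ that are independent given $\mu_i$. Put
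\[
\theta=\E\,|\min(s,\tfrac12)-\min(s',\tfrac12)| .
\]
The quantity $\max(V,\frac12)$ depends on each input only through $\min(h,\frac12)$. By the fixed-point property, $(s,s')$ has the law of two copies of $V_{j_0}$ under a re-weighting of density at most $e^{2\beta_0}$. Equation~(\ref{trunc}) therefore gives
\[
\E(|s-s'|-1/\beta_0)_+\le(1+ce^{2\beta_0})\theta .
\]

We compare $g$ with a trial of depth $0$. Removing the levels beyond $j_0$ costs at most $C/\beta_0$. Replacing the levels up to $i$ by plain averages costs at most $Cy_*$. Replacing $s$ by $s'$, which is held fixed in the remaining averages, costs at most $C/\beta_0+Ce^{\beta_0}\E(|s-s'|-1/\beta_0)_+$. Thus
\[
\En_1\le\En_0+C(y_*+1/\beta_0)+Ce^{3\beta_0}\theta .
\]
By Step~1 we can fix $y_*$ and $\beta_0$ so that $\theta\ge2\tau$ for a new constant $\tau>0$. By symmetry,
\begin{equation}\label{fluct}
\Pb\big(s\le\tfrac12-\tau,\ s'\ge s+\tau\big)\ge\tau/2 .
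\end{equation}

\medskip
{\em Step 3: some level has $\|\Theta\|\ge(k+2)^{-C}$.} Let $\beta\ge\beta_0$ differ from all the $y_r$. Let $j$ be the last level with $y_j<\beta$, and put $x=e^{-\beta\tilde h_j}$. Jensen's inequality gives $\E[x|\mu_{j_0}]\ge e^{-\beta s}$ and $\E[\tilde h_j|\mu_{j_0}]\ge s$. On the event in Eq.~(\ref{fluct}), the second copy therefore has $\tilde h'_j\ge s+\tau/2$ with conditional probability at least $\tau/2$. It follows that $\E(x-x')^2\ge e^{-\beta(1-2\tau)}/C$.

The left side equals $2\sum_{i<l\le j}\E\Delta_l^2$, where $\Delta_l=\E[x|\mu_l]-\E[x|\mu_{l-1}]$. There are at most $k$ terms. So we can choose $\beta\le C\log(k+2)$, and a level $l$ with $y_*<y_l<\beta$, such that
\begin{equation}\label{share}
e^\beta\,\E\Delta_l^2\ge2 .
\end{equation}

For two inputs put $U=e^{\beta V_j}$, and let $\bar U(p_1,p_2)$ be its plain average given the probes at level $l$. Then $\iint(\bar U-1)^2d\Phi\,d\Phi$ is the squared $L^2$ norm of the orthogonal projection of $U$ that takes the level-$l$ martingale increment in both inputs. By Eq.~(\ref{trunc}), $U$ is within $1$ of $e^\beta x_1x_2$. The projection of the latter has norm $e^\beta\E\Delta_l^2$. Hence Eq.~(\ref{share}) gives
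\[
\iint(\bar U-1)^2\,d\Phi\,d\Phi\ge1 .
\]

Insert after level $j$ a level with parameter $\beta$ at which our solution is deterministic. This does not change $\|\Theta\|$. Let $p'$ be the probe that is deterministic at every other level, and at the inserted one chooses $h\equiv0$ with probability $\epsilon$ and $h\equiv1$ otherwise. With this third input,
\[
V^{(3)}_j=\beta^{-1}\log(1-\epsilon+\epsilon U),\qquad Y=\epsilon(\bar U-1)/\beta+O(\epsilon^2).
\]
Two such probes, with probabilities $\epsilon$ and $\epsilon'$, have $Z_e=[1-(1-\epsilon)(1-\epsilon')(1-e^{-\beta})]^{y/\beta}$. Taking the mixed second difference gives $|u(p')-u(\one)|^2\le e^{C\beta}\epsilon^2$. Lemma~4, with $\epsilon\to0$, now gives $\|\Theta\|\ge e^{-C\beta}$.

\medskip
{\em Step 4: splitting that level.} Take the refinement
\[
\rho=\tfrac12(\rho_{1-\epsilon}+\Gamma\rho_{1-\epsilon})=\rho_1-\tfrac\epsilon2(\Phi+L\Phi)+O(\epsilon^2).
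\]
All the integrands in $\Gamma$ and $H$ are at most $e^{C\beta}$, and the degrees have finite moments. So the remainder in Eq.~(\ref{hess}) is at most $e^{C\beta}\epsilon^3$. By Lemma~3 and Step~3, a suitable $\epsilon$ gives $H(\rho)-H(\rho_1)\ge e^{-C\beta}$.

The parameter $y_{l+1}$ may be very close to $y_l$, so we move a block of parameters together. Let $m\ge l$ be the first index with $y_{m+1}\ge(1+1/k)y_m$, or the last level if there is none. Then $y_m\le3\beta$. In the refined trial, multiply $y'=y_l$ and $y_{l+1},\dots,y_m$ by $1+t$, where $0<t<1/k$. The result is a trial of depth at most $k+1$. By Eq.~(\ref{split}) and Lemma~2,
\[
\frac{dg}{dt}\Big|_{t=0}=y_l\,[H(\rho)-H(\rho_1)]\ge y_*e^{-C\beta}.
\]

To bound the second derivative, differentiate Eq.~(\ref{nest}) twice at fixed parameters. This gives $X''_{r-1}=\la X''_r\ra_r+y_r{\rm Var}_r(X'_r)$, with re-weighted means and variances. The $X'_r$ form a martingale, so the variances add up to at most $\sup|X'|^2$, whatever the number of levels. Scaling the block amounts to applying it to $(1+t)X_m$ and dividing the result by $1+t$. Since $|X_m|\le1$, we get $|d^2g/dt^2|\le C\beta$. The choice $t=e^{-C'\beta}/k$, with $C'$ large, raises $g$ by at least $(k+2)^{-C''}$. Together with Step~1, this proves the lower bound.

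\medskip
For the upper bound, take any trial. Removing its levels with $y_l>k$, and raising those with $y_l<1/k$ to $1/k$, changes $g$ by at most $C/k$. Round the parameters up to a geometric grid of $k$ points, with ratio $r=k^{2/(k-1)}$, and merge equal levels. Each $X_0$ is increasing in every $y_l$, and it changes by at most $2(r-1)$ when all of them are multiplied by $r$. The total change in $g$ is at most $C(\log k)/k$. This proves Theorem~3. $\square$

\medskip
It remains to prove the existence assertion of Theorem~2. A real field $h$ is the effective field of one more level with parameter $\beta$, at which the field is $1$ with probability $(1-e^{-\beta h})/(1-e^{-\beta})$ and $0$ otherwise. By Eq.~(\ref{trunc}) and Theorem~3, for large $\beta$ some integer trial of depth $k+1$ with all $y_l\le\beta$ has $g>\En_{k-1}$. Maximize $g$ over integer trials of depth at most $k+1$ with this bound on the parameters, and delete trivial last levels. The result has depth at least $k$. It is a solution, by the last step in the proof of Lemma~2. Its complexity is non-negative, because its last parameter is free to decrease. $\square$

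\bigskip
{\em Conclusion and discussion}.---For vertex cover, the percolation test of Ref.~\cite{ZMZ} detects exactly the instability of the second kind, at every depth, and the frustration it finds always costs energy. At low connectivity no finite number of steps removes this frustration from integer solutions of non-negative complexity with a non-trivial last step. Reaching the ground-state energy density to accuracy $\delta$ there takes at least $\delta^{-1/C}-2$ steps.

Some restriction on the connectivity is necessary in Theorems~2 and~3. On regular graphs of large degree the 1RSB energy is exact \cite{DSS}, so Theorem~1 forces $R=0$ in the optimal 1RSB solution. Our Poissonian interval is nevertheless very short, and it does not contain the values $c=5$ and $c=10$ simulated in Ref.~\cite{ZMZ}. At those values Theorem~1 applies, but the positivity of $R$ remains a numerical finding. The sum rule (\ref{sum}) holds at every connectivity; what is missing is control of its $m''$ term when vertices with many fluctuating inputs are common. We have not determined the best exponent in Theorem~1 or in Theorem~3.

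\end{document}
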